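# Bow-Free Causal Models Can Lack a Best Fit with Positive Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Gaussian models with unmeasured confounding are often fitted over bow-free graphs, whose parameters are identified almost everywhere. One would expect a best fit to exist for almost all data. We show that this is false. The approximate BIC program of Bhattacharya, Nagarajan, Malinsky and Shpitser, taken over all bow-free graphs, almost surely has a minimizer on four variables. On five or more variables, and for all large sample sizes, it has none on an open set of sample covariance matrices. The failure also occurs without a penalty. We give a bow-free graph on sixteen variables whose maximum likelihood estimate fails to exist with probability bounded away from zero at every sample size, for data drawn from the model itself. On $d$ variables, the probability of existence can be exponentially small in $d$. Finally, a bow-free graph has a maximum likelihood estimate for every nonsingular sample covariance matrix if and only if it is arid.

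## 1 INTRODUCTION

When common causes go unrecorded, a linear structural equation model (SEM) acquires correlated errors and is described by an acyclic directed mixed graph (ADMG). Two classes of ADMGs are attractive for estimation. Parameters are identified everywhere for *arid* graphs (Drton et al., 2011; Shpitser et al., 2018), and almost everywhere for the larger class of *bow-free* graphs (Brito and Pearl, 2002).

Bhattacharya et al. (2021) express each class as the zero set of a differentiable function, over which they minimize an approximate Bayesian information criterion (ABIC). Their bow-free constraint is the simpler one and has been adopted in later work (Ashman et al., 2023). In 400 simulations their arid procedure always converged and their bow-free procedure failed three times. They relate this to the difference between global and almost-everywhere identification. But a null set of data is not hit three times in 400 draws. This suggests asking whether the bow-free program has a solution with probability one.

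We prove that it does not, and that five variables is the exact point at which failure begins. We then prove the stronger fact that ordinary maximum likelihood in a fixed, correctly specified bow-free graph can fail with probability close to one, however large the sample. In both cases the score is bounded, and every sequence of parameters approaching its best value diverges. The arid program, in contrast, always has a solution.

The closest work concerns fitting bow-free models. Drton et al. (2009) develop residual iterative conditional fitting and show that these models need not be curved exponential families. Drton et al. (2019) determine the sample size at which the likelihood is almost surely *bounded*. Zhou et al. (2026) study the failure of the BIC approximation at singular parameter values. The possibility of divergent estimates is familiar in this literature. We know of no earlier proof that it occurs on a set of positive measure.

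Best approximations do fail to exist on open sets for real tensors of low rank (de Silva and Lim, 2008). The basic example there arises at a boundary imposed by an inequality. A bow-free model has no such boundary, since it fills out its algebraic variety up to a set of lower dimension (van Ommen and Mooij, 2017). We use two other familiar effects: estimates stick to the kinks of a penalty (Fan and Li, 2001), and they stick to the cusps of a model (Drton, 2009, Example 1.2). Our constructions place a kink or a cusp where the parameters are infinite.

Sections 2 and 3 give an example and background. Section 4 treats existence for all data, Section 5 the ABIC program, and Section 6 maximum likelihood. Formal proofs are in the Appendix.

## 2 MOTIVATING EXAMPLE

Consider the bow-free graph
$$1\to2\to3\to4,\qquad 1\leftrightarrow3,\quad 1\leftrightarrow4,\quad 2\leftrightarrow4,\quad 3\leftrightarrow5 .$$
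Its first four vertices form the non-arid graph in Fig. 1(e) of Bhattacharya et al. (2021). Adapting Example 2 of Drton et al. (2011), put
$$\Sigma_t=\begin{pmatrix}2&2&1&0&0\\2&3&2&0&0\\1&2&2+t&1&t\\0&0&1&4&1\\0&0&t&1&1\end{pmatrix}.$$
This matrix is positive definite for $t$ near zero. For $t\ne0$ it belongs to the model, with directed coefficients $\delta$ and error covariances $\beta$ given by
$$\delta_{12}=\delta_{23}=-\beta_{13}=1,\qquad \delta_{34}=-\beta_{14}=-\beta_{24}=1/t,\qquad \beta_{35}=t .$$
The matrix $\Sigma_0$ does not belong to the model, because it would require $0\cdot\delta_{34}=1$.

The edge $3\to4$ acts as an amplifier. It turns the negligible edge $3\leftrightarrow5$ into a covariance of $1$ between variables 4 and 5. The likelihood is smooth in $t$ and has no reason to favor $t=0$. The ABIC, however, charges $\tanh(c|\theta_e|)$ for an edge with parameter $\theta_e$. The charges for the three large edges saturate, so the total is a constant plus $c|t|+o(t)$. The kink at $t=0$ makes the missing point the optimum along this curve for an open set of data.

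Two tasks remain. We must show that no other bow-free graph does as well, and we must produce the same effect without a penalty.

## 3 LINEAR SEMs AND THEIR SCORES

### 3.1 Graphs and Parameters

Let $G$ be an ADMG on $\{1,\dots,d\}$. It is *bow-free* if no two vertices are joined by more than one edge. A *c-tree* rooted at $v$ is a subgraph on at least two vertices that consists of a directed spanning tree converging to $v$ and a bidirected spanning tree. The graph is *arid* if it contains no c-tree.

The set $\Theta_G$ consists of pairs $\theta=(\delta,\beta)$. Here $\delta$ is supported on the directed edges, and $\beta$ is positive definite and supported on the diagonal and the bidirected edges. We write $\theta_e$ for the parameter of edge $e$, which may be zero, and $\theta_W$ for the restriction to a vertex set $W$. The equations $X=\delta^TX+\epsilon$, with $\epsilon\sim N(0,\beta)$, give
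$$\Sigma(\theta)=(I-\delta)^{-T}\beta(I-\delta)^{-1}.$$
The model is $M(G)=\Sigma(\Theta_G)$. Closures are taken within the positive definite cone.

Fix a topological order. For a vertex $v$, let $W$ be its predecessors and $P$ its parents. Let $Q$ be the members of $W$ with no bidirected edge to $v$. The requirement $\beta_{Q,v}=0$ reads
$$A_v\,\delta_{P,v}=z_v,\qquad A_v=\operatorname{Cov}(\epsilon_Q,X_P),\quad z_v=\operatorname{Cov}(\epsilon_Q,X_v).\tag{1}$$
Explicitly, $A_v=[\beta_W(I-\delta_W)^{-1}]_{Q,P}$ and $z_v=[(I-\delta_W)^T\Sigma_{W,v}]_Q$. A positive definite matrix lies in $M(G)$ exactly when these systems can be solved in succession.

We use one published result (Drton et al., 2011, Theorem 2 and Lemma 2): *$G$ is arid if and only if $\theta\mapsto\Sigma(\theta)$ is injective, and if and only if every $A_v$ has full column rank throughout $\Theta_G$.* In that case, solving (1) by least squares gives a smooth left inverse, so the parameterization is a smooth embedding.

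### 3.2 Scores

Let $S$ be the sample covariance matrix of $n\ge d$ centered observations. We always take $S$ to be positive definite. Under any nondegenerate Gaussian law, it has a positive density on the positive definite cone. Up to a constant, $-2/n$ times the log-likelihood is
$$K(S,\Sigma)=\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-d .$$
This function is nonnegative, vanishes only at $\Sigma=S$, and has compact sublevel sets in $\Sigma$. Its derivative in the direction $U$ is
$$\operatorname{tr}\big(\Sigma^{-1}(\Sigma-S)\Sigma^{-1}U\big).\tag{2}$$
A *maximum likelihood estimate* (MLE) is a minimizer of $K(S,\Sigma(\theta))$ over $\Theta_G$.

The ABIC with strength $\lambda$ and sharpness $c$, divided by $n$, is up to a constant
$$F(\theta)=K(S,\Sigma(\theta))+\gamma\operatorname{pen}(\theta),\qquad \operatorname{pen}(\theta)=\sum_e\tanh(c|\theta_e|),\qquad \gamma=\lambda/n .$$
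Bhattacharya et al. take $c=\ln n$. As in their fitting algorithm, error variances are not shrunk. The *bow-free program* minimizes $F$ over the union of $\Theta_G$ for all bow-free $G$. The arid and ancestral programs are defined likewise.

## 4 EXISTENCE FOR ALL DATA

Our first tool says that parameters can diverge only along a c-tree.

**Lemma 1.** *Let $\theta^m\in\Theta_G$, and suppose that $\Sigma(\theta^m)$ has a positive definite limit.*

*(a) If the sequence is bounded, a subsequence converges in $\Theta_G$.*

*(b) Otherwise, along a subsequence, there is a vertex $v$ with predecessors $W$ such that*
$$\theta^m_W\to\bar\theta_W\in\Theta_{G_W},\qquad R_m:=\|\delta^m_{W,v}\|\to\infty,\qquad \delta^m_{W,v}/R_m\to q,\qquad A_v(\bar\theta_W)q_P=0 .$$
*Moreover, $G$ has a c-tree on $T\cup\{v\}$, with $T\subseteq W$, rooted at $v$. On its edges inside $T$, the parameters $\theta^m_e$ have nonzero limits. On its edges at $v$, the ratios $\theta_e^m/R_m$ have nonzero limits.*

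This determines exactly which bow-free graphs can always be fitted.

**Theorem 1.** *For a bow-free graph $G$, the following are equivalent: (i) $G$ is arid; (ii) $M(G)$ is closed; (iii) an MLE exists for every $S$.*

**Corollary 1.1.** *The arid and ancestral programs have a minimizer for every $S$, with either the ABIC or the BIC as score.*

Thus the global optimum in the consistency theorem of Bhattacharya et al. (2021) always exists. Theorem 1 does not say how many matrices $S$ are exceptional for a non-arid graph. We turn to that question next.

## 5 THE BOW-FREE PROGRAM

**Theorem 2.** *(i) If $d\le4$, then for all $c,\gamma>0$ the bow-free program has a minimizer for almost every $S$.*

*(ii) If $d\ge5$, there is a positive definite $\Sigma^*$, with $\Sigma^*_{4u}\ne0$ for all $u\ge5$, that has the following property. For every $\omega>0$ there is a $\kappa>0$ such that, whenever*
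$$c\ge1/\kappa,\qquad 0<\gamma\le\kappa,\qquad \|S-\Sigma^*\|\le\kappa\gamma,$$
*the bow-free program has no minimizer. Moreover, every feasible $\theta$ with $F(\theta)\le\inf F+\gamma/2$ has $|\theta_e|<\omega$ on all edges meeting $\{5,\dots,d\}$.*

The idea is that one amplifier supplies all $d-4$ covariances between variable 4 and the later variables, for a total charge of at most six edges. No finite parameter fits $\Sigma^*$ with six edges. By Lemma 1, any competitor must therefore spend its whole budget on a four-vertex c-tree. It then has the kink seen in Section 2.

Take $c=\ln n$, with $\lambda$ constant or equal to $\ln n$. Then for all large $n$, nonexistence has positive probability under every nondegenerate Gaussian law.

Algorithm 2 of Bhattacharya et al. instead weighs the penalty against an average loss, which corresponds to fixing $\gamma$. For fixed $\gamma\le\kappa$, the probability of nonexistence tends to one whenever the true covariance lies in the open ball of radius $\kappa\gamma$ about $\Sigma^*$. Thresholding a near-optimal parameter at $\omega$ then reports variables $5,\dots,d$ as isolated, although each is correlated with variable 4 under $\Sigma^*$.

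The 400 simulations mentioned above used four variables. By part (i), their three failures are not explained by the absence of a minimizer. One more variable is needed.

## 6 MAXIMUM LIKELIHOOD IN A FIXED GRAPH

Without a penalty, the model itself must make the missing point attractive. We arrange this with three amplifiers.

Let $G_0$ have the thirteen vertices $a,b,p_1,p_2,p_3,f_1,f_2,f_3,g_1,\dots,g_5$ and the edges
$$a\to b,\qquad b\to p_j,\qquad a\leftrightarrow p_j\qquad(j=1,2,3),$$
$$g_1\to f_1\to g_2\to f_2\to g_3\to b,\qquad g_4\to f_3\to g_5\to b,$$
$$f_1\to p_1,\qquad f_2\to p_1,\qquad f_3\to p_2 .$$
Put
$$Q_1=\{p_1,g_1,g_2,g_3\},\qquad Q_2=\{p_2,g_4,g_5\},\qquad Q_3=\{p_3,g_1,g_4\}.$$
Form $G_{16}$ by adding vertices $v_1,v_2,v_3$. Each $v_j$ has the single parent $p_j$ and a bidirected edge to every other vertex outside $Q_j$. This graph is bow-free.

**Theorem 3.** *There are a matrix $\Sigma^\circ\in M(G_{16})$, a closed ball $B$ of positive radius in the space of symmetric matrices, and an $\varepsilon_0>0$ such that $G_{16}$ has no MLE for any*
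$$S=\Sigma^\circ+\varepsilon Z,\qquad Z\in B,\quad 0<\varepsilon<\varepsilon_0 .$$

Let $t_j$ play the role for $v_j$ that $t$ played in Section 2. The first amplifier forces the coefficients out of $g_1,g_2,g_3$ to be proportional to $t_1$. The second forces those out of $g_4,g_5$ to be proportional to $t_2$. The third forces the products along the two long paths to be proportional to each other.

Hence $t_1^3$ is a positive multiple of $t_2^2$. This is a cusp, and its tip is missing from the model. Since $t_1$ cannot change sign, data lying beyond the tip are fitted best by the tip itself.

The bad matrices contain an open cone near $\Sigma^\circ$, so sampling noise of every scale can enter them.

**Corollary 3.1.** *There is a constant $\pi>0$ with the following property. For every $d\ge16$, there are a bow-free graph on $d$ vertices and a distribution in its model such that, for every $n\ge d$,*
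$$\Pr(\text{an MLE exists})\le(1-\pi)^{\lfloor d/16\rfloor}.$$
*For each $n$, the bound holds on a nonempty open set of true parameters. In particular, it holds at parameters that are identified and have no zero edge coefficient.*

The open set in the corollary depends on $n$. For every nondegenerate Gaussian law and every $n\ge16$, Theorem 3 also gives a positive probability of failure for $G_{16}$.

## 7 CONCLUSION

Almost-everywhere identification does not imply that a best fit exists almost surely. Among bow-free graphs, aridity is exactly the condition that guarantees an MLE for all data, which gives a reason to pay for the more expensive constraint. A continuous nonnegative penalty that tends to infinity with $\|\delta\|$ also restores existence, by Lemma 1.

Two questions remain open. The smallest bow-free graph whose MLE fails with positive probability has between 5 and 16 vertices, and we do not know the exact number. We also do not know whether the exact BIC, minimized over *all* bow-free graphs, attains its infimum almost surely. Theorem 3 does not settle this, since another graph may outscore $G_{16}$.

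---

# Appendix

Appendix A proves Lemma 1 and describes amplification by four-vertex c-trees. Appendix B computes the local geometry of $M(G_{16})$. Appendix C proves the theorems and corollaries.

## A DIVERGENT SEQUENCES AND C-TREES

**Proof of Lemma 1.** We have $\beta=(I-\delta)^T\Sigma(I-\delta)$. So if $\delta^m$ converges, then $\beta^m$ has a positive definite limit. This gives (a), and shows that in (b) the sequence $\delta^m$ is unbounded.

Pass to a subsequence on which every column of $\delta^m$ either converges or tends to infinity in norm, with at least one column of the second kind. Let $v$ index the first such column. Then $\theta_W^m\to\bar\theta_W$, and we may assume $\delta^m_{W,v}/R_m\to q\neq0$. Put $y=(I-\bar\delta_W)^{-1}q$. The identity
$$\beta_{W,v}=(I-\delta_W)^T(\Sigma_{W,v}-\Sigma_W\delta_{W,v})$$
gives $\beta^m_{W,v}/R_m\to-\bar\beta_Wy$. Its rows in $Q$ give $A_v(\bar\theta_W)q_P=0$.

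Let $T$ be the support of $y$. Since $y=q+\bar\delta_Wy$, each $w\in T$ has $q_w\ne0$ or has $\bar\delta_{ww'}\ne0$ for some $w'\in T$. Choose one such outgoing edge for each $w$. By acyclicity, these edges form a tree converging to $v$.

Next, split $T$ into the connected components of the nonzero entries of $\bar\beta_T$. For a component $C$,
$$y_C^T(\bar\beta_Wy)_C=y_C^T\bar\beta_Cy_C>0 .$$
So some $w\in C$ has $(\bar\beta_Wy)_w\ne0$, and $\beta^m_{wv}/R_m$ has a nonzero limit. Take one such edge and a spanning tree from each component. Together they form the required bidirected tree. ∎

### A.1 Four-Vertex C-Trees

A c-tree on $k$ vertices has $2(k-1)$ edges, so a bow-free c-tree has at least four vertices. On four vertices it is complete, and its two trees are complementary paths. With root $v$ and $T=\{i,j,k\}$, there are two types (Drton et al., 2011, Corollary 1). In both, $A_v$ is square.

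| Type | Directed edges | Bidirected edges | $\det A_v$ |
|---|---|---|---|
| I | $i\to j\to k\to v$ | $ik,\ iv,\ jv$ | $\beta_{kk}+\beta_{ik}\delta_{ij}\delta_{jk}$ |
| II | $i\to j\to v\leftarrow k$ | $ik,\ jk,\ iv$ | $\beta_{jj}\beta_{kk}-\beta_{jk}(\beta_{jk}+\beta_{ik}\delta_{ij})$ |

In both types $\delta_{ij}=\Sigma_{ij}/\Sigma_{ii}$. In type I, also $\delta_{jk}=\Sigma_{jk\cdot i}/\Sigma_{jj\cdot i}$, where the dot denotes partial covariance. So every positive definite $\Sigma_T$ has a unique parameter $\theta_T$, which depends smoothly on it.

In type II, $\det A_v=\Sigma_{jj\cdot i}\Sigma_{kk}-\Sigma_{jk\cdot i}\Sigma_{jk}$. In type I it is this expression divided by $\Sigma_{jj\cdot i}$. In terms of correlations, both are positive multiples of
$$\Delta_{ijk}=1-\rho_{ij}^2-\rho_{jk}^2+\rho_{ij}\rho_{jk}\rho_{ik}.$$
The model of either graph thus contains every positive definite matrix with $\Delta_{ijk}\ne0$. In particular, every bow-free graph on at most four vertices has an MLE almost surely.

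For $d\ge5$, call a positive definite matrix *pendant* if $\Sigma_{uw}=0$ whenever $u\ge5$ and $w\notin\{4,u\}$.

**Lemma 2.** *Let $H$ be a bow-free c-tree with root $4$ and $T=\{1,2,3\}$. Suppose that $\det A_4(\theta_T)=0$, and that $\Sigma$ is pendant with $\Sigma_T=\Sigma(\theta_T)$. Then the bow-free program satisfies*
$$\inf F\le K(S,\Sigma)+\gamma\big(\operatorname{pen}(\theta_T)+3\big).$$

*Proof.* Increase $\beta_{kk}$ by $1/m$. By the table, the resulting matrices $A^m$ are invertible, and $\|(A^m)^{-1}\|\to\infty$.

Perturb $z_4$ by a vector of length $\|(A^m)^{-1}\|^{-1/2}$ along a top right singular vector of $(A^m)^{-1}$. For a suitable sign, the solutions of (1) tend to infinity. This perturbation of $z_4$ is realized by a vanishing perturbation of $\Sigma_{T,4}$. We obtain unbounded parameters for $H$ whose covariances converge to $\Sigma_{T\cup\{4\}}$. The only c-tree in $H$ is $H$ itself, so Lemma 1 gives $|\delta^m_{k4}|\to\infty$ along a subsequence.

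For each $u\ge5$, add the edge $u\leftrightarrow k$, with $\beta_{uk}=\Sigma_{u4}/\delta^m_{k4}$ and $\beta_{uu}=\Sigma_{uu}$. The graph remains bow-free. The only child of $k$ is $4$. So the only possibly nonzero off-diagonal covariances of $X_u$ are $\beta_{uk}$, with $X_k$, and $\Sigma_{u4}$, with $X_4$.

The full covariance therefore converges to $\Sigma$, and $\beta$ is eventually positive definite. The new edge parameters tend to zero, and the three edges at $4$ cost at most $3$. ∎

## B DETAILS OF THE SIXTEEN-VARIABLE GRAPH

The only nontrivial bidirected component of $G_0$ is $\{a,p_1,p_2,p_3\}$, and it contains no directed edge. So $G_0$ is arid. Consequently, the positive definite $16\times16$ matrices whose $G_0$ block lies in $M(G_0)$ form an embedded manifold $\mathcal N$. Coordinates on $\mathcal N$ are given by:

- the parameter $\theta\in\Theta_{G_0}$;
- the covariances $\operatorname{Cov}(\epsilon_u,X_{v_j})$, for $u$ in $G_0$;
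- the covariance matrix of $X_{v_1},X_{v_2},X_{v_3}$.

Write $A_j,z_j$ for $A_{v_j},z_{v_j}$. These are vectors indexed by $Q_j$, in the order listed in Section 6. By (1), a point of $\mathcal N$ belongs to $M(G_{16})$ if and only if
$$z_j\in\mathbb R\,A_j(\theta)\qquad(j=1,2,3).\tag{3}$$

Define $\theta^\circ$ as follows. The five coefficients out of the $g_i$ are $0$, and all other directed coefficients are $1$. Further, $\beta_{ap_j}=-1$, $\beta_{aa}=4$, and all other variances are $1$. This $\beta$ is positive definite. Let
$$\Sigma^\circ=\Sigma(\theta^\circ)\oplus I_3,$$
which satisfies (3) with every $z_j=0$.

Put
$$t_j=\operatorname{Cov}(\epsilon_{p_j},X_{p_j})=\beta_{p_jp_j}+\beta_{ap_j}\delta_{ab}\delta_{bp_j}.$$
Put $x_i=\operatorname{Cov}(\epsilon_{g_i},X_{p_1})$ for $i\le3$, and $x_i=\operatorname{Cov}(\epsilon_{g_i},X_{p_2})$ for $i=4,5$. These eight quantities vanish at $\theta^\circ$.

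Each $x_i$ is the coefficient out of $g_i$ times a polynomial that equals $1$ at $\theta^\circ$. Hence $x$ and $t$ can replace those five coefficients and the three variances $\beta_{p_jp_j}$ as local coordinates. Each of $g_1$ and $g_4$ has exactly one directed path to $p_3$, so
$$A_1=(t_1,x_1,x_2,x_3),\qquad A_2=(t_2,x_4,x_5),\qquad A_3=(t_3,\ \varphi\,x_1x_2x_3,\ \psi\,x_4x_5).\tag{4}$$
The functions $\varphi$ and $\psi$ are smooth, equal $1$ at $\theta^\circ$, and do not depend on $t$.

We thus have a chart $(\xi,z,\zeta)$ on $\mathcal N$ centered at $\Sigma^\circ$. Here $\xi=(A_1,A_2,t_3)\in\mathbb R^8$, $z=(z_1,z_2,z_3)\in\mathbb R^{10}$, and $\zeta$ collects the remaining coordinates. Restrict the chart to a small box on which $\varphi,\psi\in[1/2,2]$.

**Lemma 3.** *Consider a point of this box at which all entries of $z$ are positive.*

*(i) If $\xi=0$, the point lies in the closure of $M(G_{16})$.*

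*(ii) If the point lies in $M(G_{16})$ and all ratios of entries of $z$ are at most $4$, then $t_1>0$ and*
$$\xi=t_1\,(z_1/z_{11},\,0,\,0)+O(t_1^{3/2}),$$
*with a uniform constant.*

*Proof.* (i) Keep $z$ and $\zeta$ fixed, and set $A_1=\alpha z_1$ and $A_2=\alpha'z_2$. The last two entries of $A_3$ are proportional to those of $z_3$ when
$$\varphi\,\alpha^3\,\frac{z_{12}z_{13}z_{14}}{z_{32}}=\psi\,\alpha'^2\,\frac{z_{22}z_{23}}{z_{33}} .$$
For small $\alpha>0$, the left side is larger at $\alpha'=0$ and the right side is larger at $\alpha'=\alpha$. So there is a solution $\alpha'\in(0,\alpha)$. Set $t_3$ equal to $z_{31}$ times the common value. Then (3) holds, and $\xi\to0$ as $\alpha\to0$.

(ii) By (3), each $A_j$ is a nonzero multiple of $z_j$. Its entries therefore have a common sign and agree within a factor of $4$. In particular, $x_4x_5>0$. By (4), the quantities $t_1^3$, $t_2^2$ and $t_3$ are all positive and agree within constant factors. Thus $A_2=O(t_1^{3/2})$ and $t_3=O(t_1^3)$, while $A_1=t_1z_1/z_{11}$. ∎

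## C PROOFS

### Proof of Theorem 1 and Corollary 1.1

If $G$ is arid, case (b) of Lemma 1 cannot occur, so $M(G)$ is closed. Closedness implies (iii), because $K(S,\cdot)$ has compact sublevel sets.

Suppose that $G$ is not arid. Let $v$ be the first vertex for which $A_v$ loses column rank at some $\bar\theta_W$. By the choice of $v$, the matrix $\Sigma_W$ always determines $\theta_W$.

Bow-freeness gives $P\subseteq Q$, so $A_v$ has full column rank at $(\delta,\beta)=(0,I)$. Its entries are polynomials, so there are $\theta^m_W\to\bar\theta_W$ at which it has full column rank. Along a subsequence, the column spaces converge to a space of dimension $|P|$. Choose $z$ in this space but outside the range of $A_v(\bar\theta_W)$. Choose $z^m\to z$ with $z^m$ in the range of $A_v(\theta_W^m)$.

Extend $z^m$ by zeros to a vector indexed by $W$. Define
$$\Sigma^m_W=\Sigma(\theta^m_W),\qquad \Sigma^m_{W,v}=(I-\delta^m_W)^{-T}z^m .$$
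Take $\Sigma^m_{vv}$ to be a large constant, and make all later variables independent with unit variance. By (1), these matrices lie in $M(G)$ and their positive definite limit does not. Take that limit as $S$. The infimum of $K$ is then zero and is not attained, so (iii) fails.

For the corollary, there are finitely many graphs, so some minimizing sequence lies in a single $\Theta_G$. This $G$ is arid, as ancestral graphs are arid. The penalties are nonnegative, so the covariances lie in a compact set. By Lemma 1, a subsequence converges in $\Theta_G$. Both penalties are lower semicontinuous, so its limit is a minimizer. ∎

### Proof of Theorem 2(i)

Suppose that the infimum is not attained. Take a minimizing sequence in a single $\Theta_G$ whose covariances converge to some $\bar\Sigma$. It must fall under Lemma 1(b). So $G$ is a four-vertex c-tree and $\Delta_{ijk}(\bar\Sigma)=0$. The three edge parameters inside $T$ have nonzero limits, and the other three diverge. Hence $\inf F=\Phi(\bar\Sigma)$, where
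$$\Phi(\Sigma)=K(S,\Sigma)+\gamma\,p(\Sigma)+3\gamma,\qquad p(\Sigma)=\operatorname{pen}\big(\theta_T(\Sigma_T)\big).$$

Every $\Sigma$ with $\Delta_{ijk}\ne0$ has a parameter in $\Theta_G$, and its score is at most $\Phi(\Sigma)$. Such matrices are dense, so $\bar\Sigma$ minimizes $\Phi$.

The function $p$ is smooth on the open set where the three edge parameters of $\theta_T$ are nonzero. Setting the derivative of $\Phi$ to zero and using (2) gives
$$S=\bar\Sigma+\gamma\,\bar\Sigma\,\nabla p(\bar\Sigma)\,\bar\Sigma .$$
So $S$ lies in a smooth image of the null set $\{\Delta_{ijk}=0\}$. There are finitely many choices of $G$, so these matrices $S$ form a null set. ∎

### Proof of Theorem 2(ii)

**Choice of $\Sigma^*$.** Start from the direct sum of $I_{d-3}$ and the leading $3\times3$ block of $\Sigma_0$ in Section 2, with that block on $\{1,2,3\}$. At this matrix $\Delta_{123}=0$, and $\Delta_{ijk}>0$ whenever $\{i,j,k\}\ne\{1,2,3\}$. Nearby, the pendant matrices with $\Delta_{123}=0$ form a manifold of dimension $2d+1\ge d+6$.

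Now let $G$ have at most six edges. The equation $\Delta_{123}(\Sigma(\theta))=0$ defines a proper algebraic subset of $\Theta_G$, since $\Delta_{123}(I)=1$. Its image has dimension at most $d+5$. We may therefore choose a pendant $\Sigma^*$ such that:

- (A) $\Delta_{123}=0$, and $\Delta_{ijk}\ne0$ whenever $\{i,j,k\}\ne\{1,2,3\}$;
- (B) $\Sigma^*_{4w}\ne0$ for every $w$;
- (C) $\Sigma^*$ lies in no model $M(G)$ with at most six edges.

Suppose that no $\kappa$ works. Then there are sequences with
$$c\to\infty,\qquad\gamma\to0,\qquad\|S-\Sigma^*\|=o(\gamma),$$
and feasible $\theta$ with $F(\theta)\le\inf F+\gamma/2$. Each $\theta$ either is a minimizer or violates the bound $\omega$. We suppress the sequence index and pass to subsequences freely. Write $\Sigma=\Sigma(\theta)$.

**Step 1: all edges that survive form one c-tree.** Lemma 2, applied to $\Sigma^*$, gives $F(\theta)\le(6.5+o(1))\gamma$. Hence $\Sigma\to\Sigma^*$. We may assume that the graph is fixed and that every edge parameter converges in $[-\infty,\infty]$. Since $c\to\infty$, at most six of these limits are nonzero.

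By (C), Lemma 1(a) cannot apply. The c-tree from Lemma 1(b) is bow-free and has at most six edges. So it is a four-vertex c-tree $H$ on $T\cup\{v\}$, and
$$s:=\max_{e\notin H}|\theta_e|\to0 .$$
In the limit $\bar\theta_W$, no edge joins $T$ to $W\setminus T$. Thus $\Sigma^*_T=\Sigma(\bar\theta_T)$. Write $A$ for the square matrix $A_v$ of $H$. The vector $q$ of Lemma 1 is supported on $T$, so $\det A(\bar\theta_T)=0$. By (A), $T=\{1,2,3\}$.

**Step 2: the root is 4.** For random variables, let $O(s)$ refer to the standard deviation. All the $X_w$ have bounded variance, and $v$ is not a parent of any vertex in $T$. The structural equations give
$$X_T=(I-\delta_T)^{-T}\epsilon_T+O(s),\qquad X_u=\epsilon_u+O(s)\quad(u\notin T\cup\{v\}).\tag{5}$$
It follows that
$$\Sigma_T=\Sigma(\theta_T)+O(s),\qquad \Sigma_{uw}=O(s)\quad\big(u\notin T\cup\{v\},\ w\notin\{u,v\}\big).\tag{6}$$
If $v\ne4$, then $\Sigma_{41}\to0$, contrary to (B). So $v=4$.

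All edge parameters meeting $\{5,\dots,d\}$ therefore tend to zero. The bound $\omega$ eventually holds, and so $\theta$ is eventually a minimizer.

**Step 3: the penalty has a kink.** Let $R=\|\delta_{W,4}\|$, which tends to infinity. We have
$$\epsilon_4=X_4-\sum_{w\in T}\delta_{w4}X_w+O(s).\tag{7}$$
Take the covariance of (7) with $\epsilon_5$ and use (5). This gives $\Sigma_{45}=O(Rs)$. By (B), $s>0$ and $1/R=O(s)$.

Next take the covariance of (7) with $\epsilon_w$, for each $w\in T$ that has no bidirected edge to $4$. This gives
$$A(\theta_T)\,\delta_{P\cap T,4}=O(1+Rs).$$
The vector $\delta_{P\cap T,4}$ has norm asymptotic to $R$. So the smallest singular value of $A(\theta_T)$ is $O(s)$, and
$$\det A(\theta_T)=O(s).\tag{8}$$

By Lemma 1, the three parameters of $H$ at vertex $4$ have magnitude at least a constant times $R$, and hence at least a constant times $1/s$. For $c\ge1$, each of them costs $1-o(s)$. The largest edge outside $H$ costs at least $\tanh s$. So eventually
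$$\operatorname{pen}(\theta)\ge\operatorname{pen}(\theta_T)+3+s/2 .\tag{9}$$

**Step 4: two comparisons.** Put $r=\|\Sigma-S\|$.

First apply Lemma 2 to $\bar\theta_T$ and $\Sigma^*$. Minimality and (9) give
$$K(S,\Sigma)+\gamma s/2\le K(S,\Sigma^*)+\gamma\big(\operatorname{pen}(\bar\theta_T)-\operatorname{pen}(\theta_T)\big).$$
By (6) and the smoothness of $\theta_T$ as a function of the covariance,
$$\|\theta_T-\bar\theta_T\|=O(r+s)+o(\gamma).$$
The edge parameters of $\bar\theta_T$ are nonzero and $c\to\infty$. So the Lipschitz constant of $\operatorname{pen}$ near $\bar\theta_T$ tends to zero. Also $K(S,\Sigma^*)=o(\gamma^2)$, and $K(S,\Sigma)\ge\kappa_0r^2$ for a constant $\kappa_0>0$. Dividing by $\gamma^2$ yields
$$\kappa_0\Big(\frac r\gamma\Big)^2+\frac{s}{2\gamma}\le o(1)\Big(1+\frac r\gamma+\frac s\gamma\Big).$$
Therefore
$$r+s=o(\gamma).\tag{10}$$

Second, use (8) and the table in Appendix A. Changing $\beta_{kk}$ by $O(s)$ gives a parameter $\theta_T'$ with $\det A(\theta_T')=0$ and the same penalty as $\theta_T$. By (6), there is a pendant $\Sigma'$ with $\Sigma'_T=\Sigma(\theta'_T)$ and $\Sigma'-\Sigma=O(s)$. Lemma 2, minimality, (9) and (2) give
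$$\gamma s/2\le K(S,\Sigma')-K(S,\Sigma)=O\big((r+s)s\big).$$
Since $s>0$, this contradicts (10). ∎

### Proof of Theorem 3

Use the inner product
$$\langle U,U'\rangle=\operatorname{tr}\big((\Sigma^\circ)^{-1}U(\Sigma^\circ)^{-1}U'\big)$$
on symmetric matrices. As $S$ and $\Sigma$ tend to $\Sigma^\circ$, we have $K(S,\Sigma)=(\tfrac12+o(1))\|S-\Sigma\|^2$.

Let $L$ be the tangent space at $\Sigma^\circ$ of the submanifold $\{\xi=0\}$ of $\mathcal N$. Write $U=U^\parallel+U^\perp$ for the orthogonal decomposition with $U^\parallel\in L$. For $z$ with positive entries, let $\nu(z)$ be the tangent vector of $\mathcal N$ whose $\xi$-component is $(z_1/z_{11},0,0)$ and whose other components vanish. Then $\nu(z)\notin L$.

**Choice of $B$.** Choose $\eta\in(0,1/2)$ such that
$$\langle\nu(\mathbf1)^\perp,\nu(z)\rangle>0\qquad\text{for all }z\in C:=[1-\eta,1+\eta]^{10}.$$
Let $E\in L$ have $z$-component $\mathbf 1$ and $\zeta$-component $0$. Take a small $\tau>0$, and then a sufficiently small closed ball $B$ about $E-\tau\nu(\mathbf1)^\perp$. Every $Z\in B$ then satisfies:

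- (a) $\langle Z^\perp,\nu(z)\rangle<0$ for all $z\in C$;
- (b) every tangent vector $U$ of $\mathcal N$ at $\Sigma^\circ$ with $\|U-Z\|\le\|Z^\perp\|$ has its $z$-component in $C$.

For (b), note that any such $U$ satisfies $\|U-E\|\le2\|Z-E\|$.

Suppose that no $\varepsilon_0$ works. Then there are $S_m=\Sigma^\circ+\varepsilon_mZ_m$, with $\varepsilon_m\downarrow0$ and $Z_m\to Z\in B$, for which an MLE exists. Let $\Sigma_m\in M(G_{16})$ be its covariance. By continuity, $\Sigma_m$ also minimizes $K(S_m,\cdot)$ over the closure of the model.

**The estimate approaches the tip.** By (b), the $z$-component of $Z^\parallel$ lies in $C$. By Lemma 3(i), the closure contains points of the form $\Sigma^\circ+\varepsilon_mZ^\parallel+o(\varepsilon_m)$. Hence
$$K(S_m,\Sigma_m)\le\varepsilon_m^2\big(\tfrac12\|Z^\perp\|^2+o(1)\big).$$
Along a subsequence, $(\Sigma_m-\Sigma^\circ)/\varepsilon_m$ therefore converges to a tangent vector $U$ of $\mathcal N$ with $\|U-Z\|\le\|Z^\perp\|$. By (b), its $z$-component $\bar z$ lies in $C$.

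Lemma 3(ii) now applies to $\Sigma_m$ for large $m$. Its coordinate $t_1^m$ is positive, and
$$U\in L+\mu\,\nu(\bar z),\qquad \mu=\lim t^m_1/\varepsilon_m\ge0 .$$
Consequently
$$\|Z^\perp\|^2\ge\|U-Z\|^2\ge\|U^\parallel-Z^\parallel\|^2+\|Z^\perp\|^2-2\mu\langle Z^\perp,\nu(\bar z)\rangle .$$
By (a), $\mu=0$ and $U=Z^\parallel$.

**The tip is strictly better.** Obtain $\Sigma_m'$ from $\Sigma_m$ by setting $\xi=0$. It lies in the closure by Lemma 3(i). By Lemma 3(ii),
$$\Sigma_m-\Sigma'_m=t_1^m\big(\nu(\bar z)+o(1)\big),\qquad 0<t_1^m=o(\varepsilon_m).$$
Every $\Sigma$ on the segment between these two matrices satisfies $\Sigma-S_m=\varepsilon_m(-Z^\perp+o(1))$. Integrating (2) along the segment gives
$$K(S_m,\Sigma_m)-K(S_m,\Sigma'_m)=t_1^m\varepsilon_m\big(-\langle Z^\perp,\nu(\bar z)\rangle+o(1)\big).$$
By (a), this is positive for large $m$. That contradicts the optimality of $\Sigma_m$ over the closure. ∎

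### Proof of Corollary 3.1

Let $\mathcal O$ be the set of matrices $\Sigma^\circ+\varepsilon Z$ with $0<\varepsilon<\varepsilon_0$ and $Z$ in the interior of $B$. We take $\varepsilon_0$ small enough that they are all positive definite. The set $\mathcal O$ is open, and no MLE exists on it.

Sample from $N(0,\Sigma^\circ)$. Then $\Pr(S\in\mathcal O)>0$ for every $n\ge16$. Moreover, $\sqrt n\,(S-\Sigma^\circ)$ converges to a nondegenerate Gaussian on the symmetric matrices, which gives positive mass to the interior of $B$. So the lower limit of $\Pr(S\in\mathcal O)$ is also positive. Hence there is a $\pi>0$ with
$$\Pr(S\in\mathcal O)\ge2\pi\qquad\text{for all }n\ge16 .$$
For fixed $n$, this probability is continuous in the true covariance. It therefore exceeds $\pi$ on an open set of parameters that contains every parameter of $\Sigma^\circ$.

Now take $\lfloor d/16\rfloor$ disjoint copies of $G_{16}$, and add isolated vertices to reach $d$. The likelihood factors over the components, so an MLE exists only if one exists for each copy. The sample covariance matrices of the copies are independent, which gives the bound.

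Finally, almost every parameter of a bow-free graph is identified (Brito and Pearl, 2002) and has no zero edge coefficient. ∎
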